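# On the number of constraints that a most-violated exchange method must retain in convex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exchange methods for convex semi-infinite programs that start from a prescribed index set, solve unregularized subproblems, add a most violated constraint, and stop at violation $\eta$. Deletions are arbitrary. The initial feasible set, the constraint gradients and the Slater margin are normalized. For each fixed dimension $n\ge3$ and each small $\eta$, we construct a problem with a linear objective and smooth nonlinear constraints on which *no* sequence of deletions leads to termination, unless some subproblem has at least of order $\eta^{-(n-2)/2}$ constraints. The bound covers random deletions and deletions chosen with hindsight. It is sharp, because the method that deletes nothing stops in $O(\eta^{-(n-2)/2})$ iterations. We also consider methods that keep a pool of constraints and use any part of it in each subproblem. For $n\ge5$, the pool must have size at least of order $\eta^{-(n-4)/6}$ in the worst case.

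**Key words.** semi-infinite programming, exchange method, constraint dropping, lower bound, second-order cone

**Mathematics Subject Classification:** 90C34, 90C25, 90C60

## 1 Introduction

This paper concerns the convex semi-infinite program

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\mathcal K,\quad c(x,s)\le0\quad\forall s\in\Omega. \tag{1.1}$$

Here $\mathcal K\subset\mathbb R^n$ is a product of second-order cones and $\Omega$ is a compact subset of a Euclidean space. The functions $f$ and $c$ are continuously differentiable, and $f$ and $c(\cdot,s)$, $s\in\Omega$, are convex.

The method of Blankenship and Falk [2] solves a finite relaxation of (1.1), adds a most violated constraint, and repeats. Exchange methods also delete constraints, so that the relaxations stay small. Conditions under which deletion preserves convergence go back to Topkis [17], Eaves and Zangwill [8], and Gonzaga and Polak [9]. The explicit methods of Lai and Wu [13] and Hayashi and Wu [10] delete inactive constraints at every iteration.

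Hayashi, Zhang and Wu [11, 12] extended the explicit method to (1.1). Their algorithm keeps a fixed finite set $\Omega_0$ together with the indices that have positive multipliers. They proved termination for every tolerance $\eta>0$ under strict convexity, or under uniform nondegeneracy conditions on the iterates. Other methods obtain strong convexity by regularizing the objective [1, 15]. For a strongly convex objective and linear constraints, Oustry and Cerulli [16] proved an $O(1/k)$ rate that allows inactive constraints to be deleted.

It is natural to hope that a better deletion rule would make the extra hypotheses of [11] unnecessary. After all, at most $n$ constraints are needed to certify an optimum [11, Theorem 2.2]. We show that, in the worst case, no rule saves more than a constant factor in subproblem size. Our results concern the addition of a most violated index, for problems normalized as in Assumption A below.

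- For $n\ge3$ and small $\eta$, there is a problem on which every terminating run holds at least a constant times $\eta^{-(n-2)/2}$ constraints at once (Theorem 4.1). Without deletion, $O(\eta^{-(n-2)/2})$ iterations always suffice (Theorem 4.3).
- Suppose that the method may keep constraints in a pool and leave them out of a subproblem. For $n\ge5$, the pool may still need a constant times $\eta^{-(n-4)/6}$ members (Theorem 4.2).
- With a strictly convex objective, all runs below these sizes can be forced to take any prescribed number of iterations (Corollary 4.1).

The examples depend on $\eta$. Their constraints are nonlinear and of class $C^\infty$, with second derivatives that are not bounded uniformly in $\eta$.

We know of no published lower bound of this kind in fixed dimension. Memory lower bounds for general oracle algorithms [14, 18] trade bits against queries as the dimension grows. Our class of algorithms is narrower, but the dimension is fixed and the number of iterations is unlimited.

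The main difficulty is that one problem must defeat all deletion sequences, so it cannot be built by watching a given rule. We instead make the constraints run a finite automaton that inspects the current subproblem. Each constraint cuts off a small cap of a sphere. A tiny displacement of the iterate reveals whether certain caps are covered by stored constraints. The next most violated constraint records the answer and steers the next iterate to an uncovered cap.

Computations have been encoded in optimization runs before, for example for the simplex method [6], and smooth convex interpolation is a familiar source of counterexamples [3]. Our pool argument draws on the pebbling arguments of Cook [5] and of Carlson and Savage [4]. The packing estimates follow ideas of Dudley [7].

Section 2 gives the normalization and two geometric lemmas. Section 3 describes the algorithms, and Section 4 proves the bounds.

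## 2 Preliminaries

Let $V^*$ be the optimal value of (1.1), and put $h(x):=\max_{s\in\Omega}c(x,s)$. For finite $E\subset\Omega$, let $\mathrm P(E)$ be the problem of minimizing $f$ over

$$\mathcal F(E):=\{x\in\mathcal K\mid c(x,s)\le0\ \ \forall s\in E\}.$$

An *instance* is a problem (1.1) together with a finite set $\Omega_0\subset\Omega$.

**Assumption A**

(i) *The set $\mathcal F(\Omega_0)$ has diameter at most $6$, and $\|\nabla_xc\|\le6$ on $\mathcal F(\Omega_0)\times\Omega$.*

(ii) $\inf_{x\in\mathcal K}f(x)<V^*$.

(iii) *Some $\bar x\in\mathcal K$ satisfies $h(\bar x)\le-1/2$.*

This is a quantitative form of Assumption A in [11]. The numbers only fix the scale on which $\eta$ is measured. Throughout, $0<\eta\le1/20$.

**Lemma 2.1** *For $d\ge2$ there is $\theta>0$, depending only on $d$, such that $\mathbb R^d$ contains at least $\theta\eta^{-(d-1)/2}$ unit vectors with pairwise inner products at most $1-12\eta$.*

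*Proof.* Take a maximal $\sqrt{24\eta}$-separated subset of the unit sphere. The caps of that radius around its points cover the sphere, and each has area $O(\eta^{(d-1)/2})$. ∎

**Lemma 2.2** *Let $0<\varepsilon\le6$. Suppose that $y_1,\dots,y_N\in\mathbb R^d$ have mutual distances at most $6$, that $1/2\le\|u_k\|\le1$, and that*

$$u_k^\top(y_j-y_k)\le-\varepsilon\quad(j>k),\qquad u_k^\top(y_j-y_k)\le3\varepsilon\quad(\text{all }j,k).$$

*Then $N=O(\varepsilon^{-(d-1)/2})$, with a constant depending only on $d$.*

*Proof.* Consider the $\sqrt\varepsilon$-neighborhoods of the segments $\{y_k+\lambda u_k\mid1\le\lambda\le2\}$. They lie in a ball of radius $11$, and each has volume at least a constant times $\varepsilon^{(d-1)/2}$. It suffices to bound the number of them that contain a given point $z$.

For each such $k$, choose $w_k=\lambda_ku_k$ with $\lambda_k\in[1,2]$ and $\|y_k+w_k-z\|\le\sqrt\varepsilon$. Since $(w_j-w_k)^\top(y_j-y_k)\ge-12\varepsilon$, we have

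$$\|y_j-y_k\|^2+\|w_j-w_k\|^2\le4\varepsilon+24\varepsilon.$$

Thus the pairs $(y_k,w_k)$ split into $O(1)$ groups of diameter at most $\sqrt{\varepsilon/2}$. If $k_1<\dots<k_r$ form one group, then $w_{k_r}^\top(y_{k_{j+1}}-y_{k_j})\le-\varepsilon/2$ for $j<r$. Summing gives

$$(r-1)\varepsilon/2\le w_{k_r}^\top(y_{k_1}-y_{k_r})\le6\varepsilon,$$

so $r\le13$. ∎

## 3 Exchange methods with arbitrary deletion

**Algorithm 1**

**Step 0.** Set $E_0:=\Omega_0$ and $k:=0$.

**Step 1.** Find an optimum $x^k$ of $\mathrm P(E_k)$ and a maximizer $s^k$ of $c(x^k,\cdot)$ on $\Omega$. If $c(x^k,s^k)\le\eta$, stop.

**Step 2.** Choose any $E_{k+1}$ with $\Omega_0\subset E_{k+1}\subset E_k\cup\{s^k\}$. Increase $k$ by one and return to Step 1.

The *width* of a run is $\sup_k|E_k\setminus\Omega_0|$. When the algorithm of [11] starts from $\Omega_0$ and adds most violated indices, its subproblems form a run of Algorithm 1. That run has width at most $n+1$ if the multipliers are chosen with at most $n$ positive entries.

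The second algorithm separates storage from use. It can, for example, set some constraints aside, restart from $\Omega_0$ to regenerate a deleted constraint, and then combine the results.

**Algorithm 2**

**Step 0.** Set $S_0:=\Omega_0$ and $k:=0$.

**Step 1.** Choose any $E_k$ with $\Omega_0\subset E_k\subset S_k$, and perform Step 1 of Algorithm 1.

**Step 2.** Choose any $S_{k+1}$ with $\Omega_0\subset S_{k+1}\subset S_k\cup\{s^k\}$. Increase $k$ by one and return to Step 1.

Here the width is $\sup_k|S_k\setminus\Omega_0|$.

We call an instance *regular* if it satisfies Assumption A, $f$ is linear, $c$ is $C^\infty$, $\Omega\subset\mathbb R^4$, $|\Omega_0|=2$, and (1.1) has a unique optimum with exactly one active index.

A regular instance is an *$(M,\eta)$-trap* for an algorithm if the following holds at every iteration of every run of width at most $M$: the optimum $x^k$ and the maximizer $s^k$ are unique, and

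$$h(x^k)>2\eta,\qquad f(x^k)<V^*-\eta. \tag{3.1}$$

No such run stops, however its sets are chosen. By uniqueness, the failure does not depend on how ties are broken.

## 4 Storage analysis

### 4.1 A technical proposition

We first show how an instance can run an automaton. An *automaton* consists of the following data.

- A finite set $Q$ of states, an initial state $q_0$, and transition maps $\sigma_0,\dots,\sigma_L:Q\to Q\setminus\{q_0\}$.
- A *color* $\chi(q)\in\{1,\dots,N\}$ for each $q\ne q_0$. We put $\chi(q_0):=0$.
- For each $q$, pairwise disjoint sets $A_1(q),\dots,A_L(q)\subset\{1,\dots,N\}$.
- A linear order $\prec$ on the finite words over $\{0,\dots,L\}$, such that $w\prec wi$ for every word $w$ and letter $i$.

The empty word $o$ has state $q_0$, and $q(wi):=\sigma_i(q(w))$. The color of a word is the color of its state.

Let $E$ be a finite set of words containing $o$, and let $T$ be its largest word, called its *top*. The *level* of $E$ is the largest $i$ such that some word of $E$ has its color in $A_i(q(T))$. Such a word is called a *key*. If there is no such $i$, the level is $0$. The *reply* to $E$ is the word $r(E):=Ti$, where $i$ is the level. We call $E$ *fresh* if no word of $E$ has the color of $r(E)$.

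A *layout* of the automaton in $\mathbb R^{n-1}$ consists of unit vectors $p_\chi$ and convex polyhedra $D_\chi\ni0$ for $1\le\chi\le N$, strictly convex $C^\infty$ functions $\delta_q$, and points $y_{q,i}$ of norm at most $2$. They must satisfy the following conditions.

**(L1)** The point $y_{q,0}$ minimizes $\delta_q$ on $\mathbb R^{n-1}$. For $\chi\in A_i(q)$, the point $y_{q,i}$ minimizes $\delta_q$ on $D_\chi$. For each $q$, the values $\delta_q(y_{q,i})$, $0\le i\le L$, are distinct.

**(L2)** We have $y_{q,i}\in D_\chi$ unless $\chi\in A_j(q)$ for some $j>i$.

**(L3)** We have $p_\chi^\top y_{q,i}\ge1-\eta$ if $\chi=\chi(\sigma_i(q))$, and $p_\chi^\top y_{q,i}\le1-11\eta$ otherwise.

**Proposition 4.1** *Suppose that an automaton has a layout in $\mathbb R^{n-1}$. For every $\mathcal K\subset\mathbb R^n$ there is a regular instance with distinct indices $s_B$ and $s_w$, one for each word $w$, such that $\Omega_0=\{s_B,s_o\}$ and the following holds. If $E$ is fresh, then $\mathrm P(\{s_B\}\cup\{s_w\mid w\in E\})$ has a unique optimum $x$. It satisfies (3.1) and*

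$$c(x,s_{r(E)})>\sup\{c(x,s)\mid s\in\Omega,\ s\ne s_{r(E)}\}. \tag{4.1}$$

*Proof.* Move the origin so that the ball $\|x\|\le3$ lies in $\mathcal K$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and put $f(x):=t$ and $B:=\{y\mid\|y\|\le3\}$.

*Auxiliary functions.* After multiplying $\delta_q$ by a positive constant and adding a constant, we may assume that $1/3\le\delta_q\le2/3$ and $\|\nabla\delta_q\|\le1$ on $B$. Choose $\gamma\in(0,1/3]$ such that $|\delta_q(y_{q,i})-\delta_q(y_{q,j})|\ge\gamma$ for all $q$ and $i\ne j$.

For each color, choose a convex $C^\infty$ function $W_\chi\ge0$ with zero set $D_\chi$. A sum of smooth convex penalties for the inequalities defining $D_\chi$ will do. Scale it so that $W_\chi\le\eta$ and $\|\nabla W_\chi\|\le1$ on $B$. Put

$$\ell_\chi(y):=p_\chi^\top y-1+6\eta,\qquad W_0:=0,\qquad\ell_0:=-1.$$

Let $\psi$ be the convolution of $\max(\cdot,0)$ with an even smooth probability density supported in $[-\eta,\eta]$. Then $\psi$ is convex and nonnegative, and $0\le\psi'\le1$. Moreover, $\psi(a)=0$ for $a\le-\eta$ and $\psi(a)=a$ for $a\ge\eta$.

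By (L1), strict convexity and compactness, there is $\kappa\in(0,\eta/3]$ such that, for all $y\in B$ and $\chi\in A_i(q)$,

$$\delta_q(y)\le\delta_q(y_{q,i}),\quad W_\chi(y)\le\kappa\quad\Longrightarrow\quad\|y-y_{q,i}\|\le\min(\eta,\gamma/4). \tag{4.2}$$

*Parameters.* By induction on word length, choose $\varepsilon_w>0$ with $\sum_w\varepsilon_w\le\kappa$ and $\varepsilon_{wi}\le(\gamma\varepsilon_w)^2/4$. Define

$$b_w:=\sum_{v\prec w}\varepsilon_v,\qquad\tau_o:=0,\qquad\tau_{wi}:=b_w+\varepsilon_w\delta_{q(w)}(y_{q(w),i}).$$

The intervals $[b_w,b_w+\varepsilon_w]\subset[0,\kappa]$ have disjoint interiors and are ordered like the words. Each $\tau_{wi}$ lies in the middle third of the interval of $w$. Hence

$$|\tau_{vj}-\tau_{wi}|\ge\gamma\max(\varepsilon_v,\varepsilon_w)\qquad(vj\ne wi). \tag{4.3}$$

*The instance.* For a word $w$ with state $q$ and color $\chi$, put

$$c_w(t,y):=b_w+\varepsilon_w\delta_q(y)-t+W_\chi(y)+\psi\big(\ell_\chi(y)+2\tau_wt-\tau_w^2-b_w\big). \tag{4.4}$$

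We use two further constraints,

$$c_B(x):=\|x\|^2-9,\qquad c_*(t,y):=2\eta-t+\eta\|y\|^2/27.$$

Number the states $1,\dots,|Q|$. Put $s_w:=(q(w),b_w,\tau_w,\varepsilon_w)$, $s_B:=0$ and $s_*:=(-1,0,0,0)$, and let $\Omega$ be the closure of the set of these points. For a fixed state, (4.4) is a $C^\infty$ function of $(x,b_w,\tau_w,\varepsilon_w)$. Joining the finitely many formulas by bump functions in the first coordinate of $s$ gives a $C^\infty$ function $c$ on $\mathbb R^{n+4}$. It is convex in $x$ for every $s\in\Omega$.

All gradients $\nabla_xc(x,s)$, $s\in\Omega$, have norm at most $6$ for $\|x\|\le3$. For $0\le t\le1$ we have $c_w(t,0)\le\kappa-t$, so $(1,0)$ satisfies Assumption A(iii). The same inequality and the form of $c_*$ show that $(2\eta,0)$ is the unique optimum, with only $s_*$ active. Finally, $\inf_{\mathcal K}f\le-3<2\eta=V^*$. Thus the instance is regular.

*The subproblem.* Let $E$ be fresh, with top $T$ and level $i$, and put $q:=q(T)$. Note that

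$$|2\tau_wt-\tau_w^2-b_w|\le\eta\qquad(0\le t\le\kappa). \tag{4.5}$$

Consider the point $(\tau_{Ti},y_{q,i})$ and a word $w\in E$. The $W$-term of $c_w$ vanishes there by (L2). The $\psi$-term vanishes by freshness, (L3) and (4.5). The remaining terms have a nonpositive sum because $w\preceq T$. So this point is feasible.

Let $(t,y)$ be an optimum. Then

$$0\le b_T+\varepsilon_T\delta_q(y)\le t\le\tau_{Ti}\le\kappa,$$

so $\delta_q(y)\le\delta_q(y_{q,i})$. If $i=0$, this gives $y=y_{q,0}$. If $i\ge1$, the constraint of a key with color $\chi$ gives $W_\chi(y)\le t\le\kappa$, and (4.2) applies. In both cases,

$$\|y-y_{q,i}\|\le\eta,\qquad|t-\tau_{Ti}|\le\gamma\varepsilon_T/4. \tag{4.6}$$

The optimum is unique. Indeed, $c_B$ and each $c_w$ are strictly convex in $y$. The midpoint of two optima would satisfy these constraints strictly, and $t$ could be decreased.

*The most violated index.* Let $\chi$ be the color of $Ti$. By (L3), (4.5) and (4.6), the argument of $\psi$ in (4.4) is at least $3\eta$ for words of color $\chi$, and at most $-3\eta$ for all other words. Therefore

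$$c_{Ti}(t,y)\ge3\eta-\kappa\ge8\eta/3.$$

Since also $t\le\eta/3$, (3.1) follows. Words of other colors have $c_w(t,y)\le\kappa+\eta\le4\eta/3$. Moreover, $c_*(t,y)\le7\eta/3$ and $c_B(t,y)\le0$.

For words of color $\chi$, formula (4.4) becomes

$$c_w(t,y)=G+\varepsilon_w\delta_{q(w)}(y)-(t-\tau_w)^2,$$

where $G:=W_\chi(y)+\ell_\chi(y)-t+t^2$ does not depend on $w$. By (4.6), $c_{Ti}(t,y)\ge G-(\gamma\varepsilon_T)^2/16$. For any other word $w=vj$ of this color, put $e:=\gamma\max(\varepsilon_v,\varepsilon_T)$. Then $\varepsilon_w\le e^2/4$, and $|t-\tau_w|\ge3e/4$ by (4.3) and (4.6). Hence

$$c_w(t,y)\le G-5e^2/16\le c_{Ti}(t,y)-(\gamma\varepsilon_T)^2/4.$$

These gaps are uniform in $w$, so they persist on the closure $\Omega$. This proves (4.1). ∎

From now on we identify $w$ with $s_w$ and omit $s_B$. As long as the sets $E_k$ are fresh, both algorithms receive $s^k=r(E_k)$. To obtain a trap, it therefore suffices to find an automaton with a layout for which small width forces freshness.

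### 4.2 Lower bound without a pool

**Theorem 4.1** *For each $n\ge3$ there is $\theta_n>0$ with the following property. For every $\mathcal K\subset\mathbb R^n$, every $\eta\in(0,1/20]$ and every integer $1\le M\le\theta_n\eta^{-(n-2)/2}$, there is an $(M,\eta)$-trap for Algorithm 1.*

*Proof.* *The automaton.* Take $L=1$ and $N=6M$ colors, arranged in $3M$ fixed pairs. The automaton works in rounds of $2M$ steps. During a round it issues the colors of $M$ pairs and tests the other $2M$ pairs.

A state consists of a set $G$ of $M$ pairs, a string of $j<2M$ bits, and a color. The set $A_1(q)$ is the $(j+1)$st pair outside $G$. Both successors of $q$ receive the $(j+1)$st of the $2M$ colors in $G$. The transition $\sigma_i$ appends the bit $i$ to the string.

When the string reaches length $2M$, it is erased and $G$ is replaced by the first $M$ tested pairs whose bit was $0$. If there are fewer than $M$ such pairs, $G$ is left unchanged. The initial state has any $G$, the empty string and color $0$. Words are ordered by length, and then lexicographically.

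*The layout.* If $\theta_n$ is small enough, Lemma 2.1 provides $p_1,\dots,p_N\in\mathbb R^{n-1}$. For each $q$, choose a unit vector $u_q$ within $\eta/2$ of $p_\chi$, where $\chi$ is the color of the successors of $q$. Choose these vectors all distinct. Take $\rho\in(0,\eta/2]$ such that $(1+\rho)u_q^\top u_{q'}\le1$ for $q\ne q'$, and put

$$y_{q,0}:=(1+\rho)u_q,\qquad y_{q,1}:=u_q,\qquad\delta_q(y):=\|y-y_{q,0}\|^2,$$

$$D_\chi:=\{y\mid u_q^\top y\le1\text{ for all }q\text{ with }\chi\in A_1(q)\}.$$

The point $y_{q,1}$ lies in every $D_\chi$ and is the projection of $y_{q,0}$ onto $\{y\mid u_q^\top y\le1\}$. This gives (L1). The choice of $\rho$ gives (L2). Both points are within $\eta$ of the vector $p_\chi$ of the successor color, which gives (L3).

*Histories.* Suppose that $E_0=\{o\}$, $o\in E_{k+1}\subset E_k\cup\{r(E_k)\}$ and $|E_k|\le M+1$. We must show that each $E_k$ is fresh. Since a run may delete its newest words, we first remove this backtracking.

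A *history* of $E$ is a sequence $H_0=\{o\},H_1,\dots,H_l=E$ of sets of size at most $M+1$ with

$$\{o,r(H_j)\}\subset H_{j+1}\subset H_j\cup\{r(H_j)\}.$$

In a history, $r(H_j)$ has length $j+1$ and is the top of $H_{j+1}$.

Every $E_k$ has a history, by induction on $k$. If $r(E_k)\in E_{k+1}$, append $E_{k+1}$ to a history of $E_k$. Otherwise, let $j$ be the greatest length of a word in $E_{k+1}$. If $j=0$, then $E_{k+1}=H_0$. If $j>0$, then $r(H_{j-1})\in E_{k+1}\subset H_j$, so $H_0,\dots,H_{j-1},E_{k+1}$ is a history.

*Freshness.* Fix a history. We claim that whenever a round starts at $H_a$ with the set $G$, no word of $H_a$ has a color in $G$. This holds for $a=0$. Assume it for some round. That round issues the colors of $G$ once each, so all of its sets $H_j$, $a\le j<a+2M$, are fresh.

Suppose that the round is completed. A pair that receives bit $1$ contains the color of a word of $H_a$, since no color outside $G$ is issued during the round. At most $M$ pairs can therefore receive bit $1$, and at least $M$ receive bit $0$. The colors of such a pair are absent when it is tested, and they remain absent until the round ends. This proves the claim for the next round.

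Thus every $E_k$ is fresh, and Proposition 4.1 gives the trap. ∎

For example, take $n=3$ and the tolerance $\eta=10^{-6}$ used in [11]. The vectors $p_\chi$ can be the vertices of a regular $1278$-gon. In the resulting three-variable problem, no run of width at most $213$ stops.

### 4.3 Lower bound with a pool

Algorithm 2 can hide a constraint while its color is being tested, so the preceding automaton no longer works. We replace it by a system of counters in which advancing one counter requires a key produced by advancing the counter below it.

Put

$$m:=M+1,\qquad g:=5m+1,\qquad R:=2g+1,\qquad L:=2m.$$

Each word $w$ over $\{0,\dots,L\}$ has integer counters $a_0(w),\dots,a_L(w)$, all zero for $w=o$. Appending $i$ increases $a_i$ by one and resets $a_0,\dots,a_{i-1}$ to zero. We set $a_{L+1}:=0$. Words are ordered lexicographically by $(a_L,\dots,a_0)$, with ties broken in any fixed way.

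The state of a nonempty word consists of its last letter $i$ and its counters modulo $R$. Its color is

$$(i,\ a_{i+1}\bmod R,\ a_i\bmod R).$$

Thus $N\le(L+1)R^2\le507m^3$. Let $A_i(q):=\{\chi(\sigma_{i-1}(q))\}$.

If $E$ has top $T$ and level $i<L$, the color of its reply lies in $A_{i+1}(q(T))$ and is therefore absent from $E$. So *every set of level less than $L$ is fresh*. We shall show that level $L$ is never reached.

Fix sets of words with

$$S_0=\{o\},\qquad o\in E_k\subset S_k,\qquad S_{k+1}\subset S_k\cup\{r(E_k)\},\qquad|S_k|\le m.$$

Let $T_k$ be the top of $E_k$. The level of step $k$ is the level of $E_k$. The *$i$-block* of a word $w$ is $\beta_i(w):=(a_L(w),\dots,a_i(w))$, and blocks are ordered lexicographically. A block is *occupied* at time $k$ if it is the block of a word in $S_k$. Let $\nu_i(k)$ be the number of occupied $i$-blocks.

If step $k$ has level $i\ge1$, fix a key $U_k\in E_k$. Then $U_k\preceq T_k$ and

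$$a_i(U_k)\equiv a_i(T_k),\qquad a_{i-1}(U_k)\equiv a_{i-1}(T_k)+1\pmod R.$$

We call the step *internal* if $\beta_i(U_k)=\beta_i(T_k)$. In that case,

$$a_{i-1}(T_k)\ge a_{i-1}(U_k)+R-1. \tag{4.7}$$

Otherwise $\beta_i(U_k)<\beta_i(T_k)$.

Each $w\in S_k$ has a *thread* $w^{(0)},\dots,w^{(k)}=w$ with $w^{(j)}\in S_j$. It is defined backwards: $w^{(j)}:=w^{(j+1)}$ if this word lies in $S_j$, and $w^{(j)}:=T_j$ otherwise. Blocks never decrease along a thread. A thread enters each new $i$-block with $a_{i-1}=0$, and within that block $a_{i-1}$ increases by zero or one at each step.

An interval $I$ of times *shows* a residue in position $i$ if some word in $\bigcup_{k\in I}S_k$ has $a_i$ congruent to it modulo $R$. The interval is *$i$-active* if it shows all $R$ residues in position $i$.

**Lemma 4.1** *Let $1\le i\le L$, and let $J$ be $\{1,\dots,g\}$ or $\{g+1,\dots,2g\}$. Suppose that $I=[\alpha,\omega]$ shows every residue of $J$ in position $i$. Then there is an internal step $k\in I$ of level $i$ such that $a_i(T_k)\bmod R\in J$ and $\beta_i(T_k)$ is unoccupied at time $\alpha$. Moreover, $I$ is $(i-1)$-active.*

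*Proof.* Call an $i$-block a *site* if the residue of its last entry lies in $J$. Its *height*, between $1$ and $g$, is the position of that residue in $J$. For a site $Z$ of height less than $g$, let $Z^+$ be the site obtained by increasing the last entry by one.

For a finite set $X$ of sites, let $X[j]$ be its part of height $j$. Define a closure $\overline X$ by $\overline X[1]:=X[1]$ and

$$\overline X[j+1]:=X[j+1]\cup\{Z^+\mid Z\in\overline X[j],\ Z\ne\min\overline X[j]\}.$$

This operation is monotone and idempotent. Summing the inequalities

$$|\overline X[j+1]|\le|X[j+1]|+\max(|\overline X[j]|-1,0)$$

shows that

$$\overline X\text{ has sites at no more than }|X|\text{ different heights}. \tag{4.8}$$

Let $P$ consist of the sites $Z$ occupied at time $\alpha$, together with their successors $Z^+$ where defined. Let $X_k$ consist of $P$ and the sites occupied at time $k$. Then $X_\alpha=P$, $|P|\le2m$ and $|X_k|\le3m$.

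Suppose that the required step does not exist. Let $\alpha\le k<\omega$, and consider a site of height at least $2$ in $X_{k+1}\setminus X_k$. It is the block of $r(E_k)$. Step $k$ has level exactly $i$, because a lower level creates no new $i$-block and a higher level gives $a_i=0$. Hence the site is $Z^+$ with $Z=\beta_i(T_k)$.

Since $Z^+\notin P$, the site $Z$ is unoccupied at time $\alpha$, so the step is not internal. Thus $\beta_i(U_k)\in X_k$ is a smaller site of the same height as $Z$, and $Z^+\in\overline X_k$. We conclude that every site of $X_{k+1}$ of height at least $2$ lies in $\overline X_k$.

By (4.8), $\overline X_{k+1}$ misses some height $j\le3m+1$. Its part above height $j$ is the closure of the part of $X_{k+1}$ above height $j$, and so lies in $\overline X_k$. By induction, for all $k\in I$, every site of $\overline X_k$ of height greater than $3m$ lies in $\overline P$.

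Each of the heights $3m+1,\dots,5m+1$ is occupied at some time in $I$. So $\overline P$ has sites at $2m+1$ different heights, contrary to (4.8). The required step therefore exists.

The thread of its top enters $\beta_i(T_k)$ after time $\alpha$, with $a_{i-1}=0$. By (4.7), that counter then reaches at least $R-1$. Hence $I$ is $(i-1)$-active. ∎

**Lemma 4.2** *Let $1\le i\le L-1$. Every $i$-active interval contains an $(i-1)$-active interval $I'$ such that $\nu_{i-1}(j)>\nu_{i+1}(j)$ for all $j\in I'$.*

*Proof.* Let the interval start at $\alpha$. Apply Lemma 4.1 with $J=\{g+1,\dots,2g\}$ to obtain an internal step $k$. Write $T:=T_k$, $U:=U_k$, $Z:=\beta_i(T)$ and $a:=a_{i-1}(U)$.

Call a time $j\le k$ *split* if $T^{(j)}$ and $U^{(j)}$ both have $(i+1)$-block $\beta_{i+1}(T)$ but have different $(i-1)$-blocks. At a split time, $\nu_{i-1}(j)>\nu_{i+1}(j)$. By (4.7), time $k$ is split. Let $I'=[\alpha',k]$ be the longest interval of split times ending at $k$ with $\alpha'\ge\alpha$. We show that it is $(i-1)$-active.

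If $\beta_i(T^{(\alpha')})\ne Z$, the thread of $T$ enters $Z$ during $I'$. Its counter $a_{i-1}$ then takes the values $0,\dots,R-1$, as required.

If $\beta_i(T^{(\alpha')})=Z$ and $a_{i-1}(T^{(\alpha')})\le a+1$, that counter takes the values $a+1,\dots,a+R-1$ during $I'$. The word $U$ supplies the remaining residue.

In the last case, $\beta_i(T^{(\alpha')})=Z$ and $a_{i-1}(T^{(\alpha')})\ge a+2$. Then $\alpha'>\alpha$, since $Z$ is unoccupied at time $\alpha$. Also, $T^{(\alpha'-1)}$ has $i$-block $Z$ and $a_{i-1}\ge a+1$. Therefore

$$\beta_{i-1}(T^{(\alpha'-1)})>\beta_{i-1}(U)\ge\beta_{i-1}(U^{(\alpha'-1)}).$$

Since time $\alpha'-1$ is not split, the thread of $U$ must enter $\beta_{i+1}(T)$ at time $\alpha'$. During $I'$ its counter $a_i$ rises from $0$ to $a_i(U)=a_i(T)\ge g+1$. Lemma 4.1 with $J=\{1,\dots,g\}$ now shows that $I'$ is $(i-1)$-active. ∎

**Theorem 4.2** *For each $n\ge5$ there is $\theta'_n>0$ with the following property. For every $\mathcal K\subset\mathbb R^n$, every $\eta\in(0,1/20]$ and every integer $1\le M\le\theta'_n\eta^{-(n-4)/6}$, there is an $(M,\eta)$-trap for Algorithm 2.*

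*Proof.* *Freshness.* Suppose that step $k$ is the first of level $L$. All words stored so far have $a_L=0$, so the step is internal. By (4.7), the thread of $T_k$ makes $[0,k]$ an $(L-1)$-active interval.

Apply Lemma 4.2 successively for $i=L-1,\dots,1$. At any time $j$ in the last of the resulting nested intervals,

$$m\ge\nu_0(j)>\nu_2(j)>\dots>\nu_{2m}(j)\ge1,$$

which is impossible. Thus every $E_k$ has level less than $L$ and is fresh.

*The layout.* Write $y=(y',z)\in\mathbb R^{n-3}\times\mathbb R^2$. Since $N\le507(2M)^3$, Lemma 2.1 provides unit vectors $\pi_1,\dots,\pi_N\in\mathbb R^{n-3}$ if $\theta'_n$ is small enough. Choose distinct unit vectors $u_q\in\mathbb R^2$, and take $\rho\in(0,1/(2L)]$ with $(1+L\rho)u_q^\top u_{q'}\le1$ for $q\ne q'$. Put

$$\lambda_i:=1+(L-i)\rho,\qquad p_\chi:=(\pi_\chi,0),\qquad y_{q,i}:=(\pi_{\chi(\sigma_i(q))},\ \lambda_iu_q),$$

$$D_\chi:=\{(y',z)\mid u_q^\top z\le\lambda_i\text{ for all }(q,i)\text{ with }\chi\in A_i(q)\}.$$

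Then $\|y_{q,i}\|\le2$ and (L3) holds. The point $y_{q,i}$ violates the inequality indexed by $(q',j)$ only if $q'=q$ and $j>i$. This gives (L2).

Fix $q$, and let $\phi_j$ be the affine function tangent to $(y',z)\mapsto\|z-\lambda_0u_q\|^2$ at $y_{q,j}$. Then

$$\phi_j(y_{q,i})=\phi_i(y_{q,i})-(i-j)^2\rho^2.$$

For small $\mu>0$, the strongly convex function $\max_j\{\phi_j(y)+\mu\|y-y_{q,j}\|^2\}$ therefore equals its $i$th term near $y_{q,i}$. Let $\delta_q$ be its convolution with an even smooth probability density of sufficiently small support. Near the points $y_{q,i}$ this only adds a common constant. So

$$\delta_q(y_{q,i})=i^2\rho^2+\text{const},\qquad\nabla\delta_q(y_{q,i})=-2i\rho\,(0,u_q).$$

Thus $y_{q,0}$ is the unconstrained minimizer, and $y_{q,i}$ minimizes $\delta_q$ on the halfspace $u_q^\top z\le\lambda_i$. For $\chi\in A_i(q)$, the set $D_\chi$ lies in this halfspace and contains $y_{q,i}$. This proves (L1), and Proposition 4.1 gives the trap. ∎

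### 4.4 The strictly convex case

By [11, Theorem 4.1], a strictly convex objective makes the explicit exchange method terminate. The next result shows that this theorem has no iteration bound in terms of $n$, $\eta$ and the constants in Assumption A alone. The same is true for every other deletion rule of small width.

**Corollary 4.1** *Let $n$, $M$ and $\eta$ be as in Theorem 4.1 (respectively, Theorem 4.2), and let $\bar k$ be a positive integer. There is an instance satisfying Assumption A, with a strictly convex quadratic objective, on which no run of Algorithm 1 (respectively, Algorithm 2) of width at most $M$ stops by iteration $\bar k$.*

*Proof.* Replace the objective of the trap by $t+\mu\|x\|^2$ with $0<\mu<1/3$. Assumption A still holds.

There are finitely many fresh sets of words of length at most $\bar k$. For each of them, the optimum of the perturbed subproblem tends to the unique unperturbed optimum as $\mu\downarrow0$. The functions $c(\cdot,s)$ are uniformly Lipschitz on the ball. Hence (4.1) and $h(x)>2\eta$ hold for all these sets once $\mu$ is small enough. Up to iteration $\bar k$, every run of width at most $M$ then receives the same replies as in the trap, and does not stop. ∎

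### 4.5 Matching upper bound

**Theorem 4.3** *Let $n\ge3$ and suppose that Assumption A holds. Algorithm 1 with $E_{k+1}=E_k\cup\{s^k\}$ stops within $C_n\eta^{-(n-2)/2}$ iterations, where $C_n$ depends only on $n$.*

*Proof.* Consider the iterations at which the algorithm does not stop, and put $v_k:=h(x^k)>\eta$. Convexity gives

$$v_k+\nabla_xc(x^k,s^k)^\top(x^j-x^k)\le c(x^j,s^k)\le\begin{cases}0&(j>k),\\ v_j&(j\le k).\end{cases} \tag{4.9}$$

The convex sets $\{x\in\mathcal K\mid h(x)<0\}$ and $\{x\mid f(x)\le V^*\}$ are disjoint. Indeed, a common point would be optimal for (1.1) and a local minimizer of $f$ on $\mathcal K$, contrary to Assumption A(ii).

Choose an origin and orthonormal coordinates $x=(t,y)$ such that $t\ge0$ on the first set and $t\le0$ on the second. Write $x^k=(t_k,y_k)$. Then $t_k\le0$, so the first coordinate of $\bar x$ is at most $6$. The point $(x^k+4v_k\bar x)/(1+4v_k)$ lies in the first set. Hence

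$$-24v_k\le t_k\le0.$$

Fix $v=2^l\eta$ with an integer $l\ge0$, and consider the iterations with $v<v_k\le2v$. Divide them into $576$ classes, in each of which $t_k$ varies by at most $v/12$. Put $\xi_k:=\nabla_yc(x^k,s^k)$. Within a class, (4.9) yields

$$\xi_k^\top(y_j-y_k)\le-v/2\quad(j>k),\qquad\xi_k^\top(y_j-y_k)\le3v/2\quad(\text{all }j,k).$$

In particular, $\|\xi_k\|\ge v/12$ unless $k$ is the last member of its class.

For $\Gamma=6\cdot2^{-r}\ge v/12$ with an integer $r\ge0$, consider the members with $\Gamma/2<\|\xi_k\|\le\Gamma$. Apply Lemma 2.2 to any finite set of them, with $d=n-1$, $u_k=\xi_k/\Gamma$ and $\varepsilon=v/(2\Gamma)$. It shows that they number $O((\Gamma/v)^{(n-2)/2})$.

Since $n\ge3$, the sum over $r$ is geometric. A nonempty class has $v\le36$ by Assumption A, so each class has $O(v^{-(n-2)/2})$ members, including its last one. Summing over $l$ completes the proof. ∎

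By Theorems 4.1 and 4.3, the least width that allows Algorithm 1 to stop on every instance satisfying Assumption A is $\Theta(\eta^{-(n-2)/2})$ as $\eta\downarrow0$, for each fixed $n\ge3$.

**Remark** For Algorithm 2 and $n\ge5$, we have only placed the corresponding width between orders $\eta^{-(n-4)/6}$ and $\eta^{-(n-2)/2}$. We do not determine its exact order, and we have no lower bound for it when $n=3$ or $4$. Our lower bounds do not address affine constraints, regularized subproblems, or other ways of selecting the new index.
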